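\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbb{A}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\step}{\medskip\noindent$\bullet$\ }

\title{How Much Can Agents Know\\ in a Game without a Time Arrow?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite game in intrinsic form can be solvable (every strategy profile has
exactly one outcome) although its agents cannot be ordered in time.
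We ask whether the agents can then know more about one another's decisions.
Information is measured given the state of Nature, under independent and
completely mixed strategies, with at least two decisions per agent.
First, we prove that, at each configuration, some lottery over orders of play,
with perfect observation of predecessors, leaves every agent at most as
ignorant on average. This yields a sharp bound on total information, and a model
that attains it at all configurations is causal.
Second, we show that information can be shared much more evenly.
Take $n$ agents with uniform binary decisions and no Nature.
In a causal model, one agent knows nothing.
In a solvable model, the most that can be guaranteed to every agent is
$n/2-O(1)$ bits on average, and between $\frac12\log_2 n-1$ and $\log_2 n$ bits
at every configuration.
Finally, call ignorance the fraction of decision profiles that an agent cannot
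rule out. For $\theta>0$, causal models minimize the mean sum of the $\theta$-th
powers of the ignorances, for all~$n$, if and only if $\theta\le 1$.
\end{abstract}

\section{Introduction}

In Kuhn's extensive form~\cite{Kuhn}, the tree limits what can be known.
The first agent to move has seen no decision, the second has seen at most one,
and so on. If $n$ agents each choose one bit, they collect at most
$0+1+\cdots+(n-1)$ bits about one another.

Witsenhausen's intrinsic model~\cite{Witsenhausen} has no tree.
The information of an agent is a field over the product of all the decision sets
and of the states of Nature. The model is \emph{solvable} when every strategy
profile determines exactly one outcome, and \emph{causal} when the agents can be
called one after the other. Witsenhausen proved that the second property implies
the first, and he gave a three-agent counterexample to the converse.
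Heymann, De~Lara and Chancelier~\cite{HDC20,HDC22} have built a theory of games
on this model. They take information as the primitive, treat the time arrow as
something that may or may not follow from it, and count the noncausal models
among the gains in generality over trees.
This suggests a quantitative question. If solvability is the only constraint,
how much can the agents know about one another's decisions?
\medskip

In this paper, we answer that the agents cannot know more in total, but that they
can share the total far more evenly.
We consider finite solvable models where each agent has at least two decisions.
We fix the state of Nature and a completely mixed profile of the product-mixed
strategies of~\cite{HDC20}. The \emph{ignorance} of an agent at a configuration
is the probability of the decision profiles that he cannot rule out, and his
\emph{information} is minus its logarithm.

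We prove that, at every configuration, there is a lottery over the orderings of
the agents under which perfect observation of predecessors would give every agent
an expected ignorance no larger than his actual one (Theorem~\ref{th:lottery}).
A sharp bound on a weighted total of information follows.
With uniform binary decisions, it is the bound $n(n-1)/2$ that holds on trees.
If the bound is attained at all configurations, then the model is causal
(Theorem~\ref{th:total}). In this sense, maximal information produces a time arrow.

We then construct two families of solvable models, with uniform binary decisions
and no Nature. In the first, $n$ voters sit in a row, and each is told the number
of ayes on his left minus the number on his right, halved and rounded down.
Everybody receives at least $\frac12\log_2 n-1$ bits at every configuration,
and no solvable model can give everybody more than $\log_2 n$ bits
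(Theorem~\ref{th:least}). We do not close this factor of two.
In the second family, the decisions themselves select a small committee, which
sets the order of play of the remaining agents. This gives every agent $n/2-O(1)$
bits on average, which is optimal up to the additive constant
(Theorem~\ref{th:mean}).
It also shows exactly how averse to inequality a designer must be to gain
from noncausality. For $\theta>0$, the mean sum of the $\theta$-th powers of the
ignorances is minimized by a causal model when $\theta\le1$.
When $\theta>1$, it is at least~$1$ for causal models, whereas its minimum over
solvable models tends to~$0$ as $n$ grows (Theorem~\ref{th:threshold}).
\medskip

Solvable models have been studied elsewhere under other names.
In physics, they are the \emph{process functions} of~\cite{BW,BGR,Dourdent}.
Baumeler, Gilani and Rashid~\cite{BGR} construct one in which each of $n$ parties
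receives a single bit that depends on all the others; our first family refines
theirs. Entropic constraints that follow from causality, rather than from
solvability, are derived in~\cite{Miklin}.
The upper bound closest to ours counts atoms.
In the language of edge colorings of the hypercube, Lebl, Shakeel and
Wallach~\cite{LSW} prove that $n$ agents with binary decisions have at most
$2^n-1$ atoms altogether, with equality only for trees.
Przes{\l}awski~\cite{Przeslawski} obtains this bound for periodic cube tilings,
where it had been conjectured in~\cite{DutourItoh}, and he treats larger periods
as well. Theorem~\ref{th:lottery} constrains the sizes of the atoms at each
single configuration, and the counting bound follows from it by averaging
(Corollary~\ref{co:convex}).
Our second family adapts a randomized algorithm of Benjamini, Schramm and
Wilson~\cite{BSW}. What we add is a way to remove its external randomness, by
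using its own output as its random seed.
\medskip

In Sect.~\ref{sec:model}, we recall the intrinsic model and define ignorance and
information. In Sect.~\ref{sec:upper}, we establish the bounds that all solvable
models obey. In Sect.~\ref{sec:constructions}, we build the two families, and in
Sect.~\ref{sec:gain} we compare them with the bounds.
Appendix~\ref{app:maps} contains an estimate on random mappings.
Throughout, $\log$ is the logarithm in base~$2$ and, as in~\cite{HDC20}, an agent
is referred to as ``he''.

\section{Measuring information in the intrinsic model}
\label{sec:model}

In~\S\ref{sub:wmodel}, we recall finite W-models.
In~\S\ref{sub:pair}, we restate solvability as a condition on pairs of
configurations. In~\S\ref{sub:measure}, we define the quantities that we study,
and we compute them on two examples in~\S\ref{sub:examples}.
Players and preferences play no role here, so all our statements apply to a game
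in intrinsic form through its underlying W-model.

\subsection{Finite W-models, solvability and causality}
\label{sub:wmodel}

\begin{definition}(adapted from \cite{Witsenhausen,HDC20})
A \emph{finite W-model} consists of a set~$\A$ of $n\ge1$ agents, a finite
nonempty set~$\Omega$ of states of Nature and, for each $a\in\A$, a finite
decision set~$\UU_a$ and a field~$\Info_a$ of subsets of the
\emph{configuration space}
\[
  \HH=\Omega\times\UU, \qquad \text{where } \UU=\prod_{a\in\A}\UU_a .
\]
We write $h\sim_a h'$ when $h$ and $h'$ lie in the same atom of~$\Info_a$.
A \emph{pure W-strategy} of agent~$a$ is a mapping $\lambda_a:\HH\to\UU_a$ that
is constant on these atoms, and $\Lambda_a$ is the set of such mappings.
The model is \emph{solvable} if, for all $\lambda\in\prod_a\Lambda_a$ and
$\omega\in\Omega$, the equations
\begin{equation}
  u_a=\lambda_a(\omega,u), \qquad \forall a\in\A,
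  \label{eq:loop}
\end{equation}
have exactly one solution $u\in\UU$, denoted by $M_\lambda(\omega)$.
\end{definition}

\emph{We always assume that $|\UU_a|\ge2$ for every $a\in\A$.}
For a configuration $h=(\omega,u)$, the set
\[
  G_a(h)=\{v\in\UU \,;\, (\omega,v)\sim_a h\}
\]
contains the decision profiles that agent~$a$ cannot rule out at~$h$, even if he
is told~$\omega$.

Let $\Sigma$ be the set of \emph{orderings}, that is, of bijections
$\rho:\{1,\ldots,n\}\to\A$. We write $b\prec_\rho a$ when $b$ comes strictly
before~$a$, and $r_a(\rho)$ for the number of such agents~$b$. We put
\[
  C_k^\rho(u)=\{v\in\UU \,;\, v_{\rho(j)}=u_{\rho(j)} \text{ for all } j<k\},
  \qquad k=1,\ldots,n+1 .
\]

\begin{definition}(adapted from \cite{Witsenhausen,HDC20})
\label{de:causal}
A finite W-model is \emph{causal} if there is a mapping $\varphi:\HH\to\Sigma$
with the following property. For all $h=(\omega,u)$, $k\le n$ and
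$v\in C_k^\rho(u)$, where $\rho=\varphi(h)$, the orderings $\varphi(\omega,v)$
and~$\rho$ coincide on $\{1,\ldots,k\}$, and $v\in G_{\rho(k)}(h)$.
\end{definition}

This is the definition of~\cite{HDC20}, written on atoms.
Causal models are solvable~\cite{Witsenhausen}, and they satisfy
\begin{equation}
  G_{\rho(k)}(h)\supset C_k^\rho(u),
  \qquad h=(\omega,u),\quad \rho=\varphi(h),\quad k=1,\ldots,n .
  \label{eq:causal}
\end{equation}
In particular, for each~$\omega$, there is an agent~$a$ with $G_a(\omega,u)=\UU$
for all~$u$. We say that a model has \emph{perfect observation} if it is causal
for a mapping~$\varphi$ that makes all the inclusions~\eqref{eq:causal} equalities.
This places no condition on what the agents know about Nature.

\subsection{A pairwise criterion for solvability}
\label{sub:pair}

The following criterion is known. It is the pairwise exclusivity
of~\cite{Dourdent} and, for binary decisions, the admissibility condition
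of~\cite{LSW}; see also~\cite{BT}. We include the short proof.

\begin{proposition}
\label{pr:pair}
A finite W-model is solvable if and only if, for every $\omega\in\Omega$ and all
distinct $u,v\in\UU$, there is an agent~$a$ such that
\begin{equation}
  u_a\neq v_a \quad\text{and}\quad (\omega,u)\sim_a(\omega,v) .
  \label{eq:pair}
\end{equation}
\end{proposition}

\begin{proof}
Suppose that no agent satisfies~\eqref{eq:pair} for some $\omega$ and $u\ne v$.
Then each agent~$a$ has a strategy equal to~$u_a$ on the atom of $(\omega,u)$ and
to~$v_a$ on the atom of $(\omega,v)$. For this profile, both $u$ and $v$
solve~\eqref{eq:loop}.

Conversely, the condition implies that~\eqref{eq:loop} never has two solutions.
If $\lambda$ is drawn uniformly, each $u\in\UU$ is a solution with probability
$1/|\UU|$. The mean number of solutions is thus~$1$, so that every profile has one.
\end{proof}

In particular, in a solvable model, membership in $G_a(h)$ does not depend on the
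coordinate~$a$: apply~\eqref{eq:pair} to two profiles that differ only there.

\subsection{Ignorance and information of an agent}
\label{sub:measure}

Consider a solvable finite W-model. As in~\cite{HDC20}, a
\emph{product-mixed profile} is a family $\pi=(\pi_a)_{a\in\A}$ of probabilities
on the sets~$\Lambda_a$, and $\QQ^\omega_\pi$ is the law of $M_\lambda(\omega)$
when the strategies~$\lambda_a$ are drawn independently with laws~$\pi_a$.
We call $\pi$ \emph{completely mixed} if
$\pi_a\{\lambda_a\,;\,\lambda_a(h)=v_a\}>0$ for all $a$, $h$ and $v_a\in\UU_a$.
For $h=(\omega,u)$, we then put
\[
  p_a(h)=\pi_a\{\lambda_a \,;\, \lambda_a(h)=u_a\}\in(0,1),
  \qquad s_a(h)=-\log p_a(h)>0 .
\]
By~\eqref{eq:loop}, we have $\QQ^\omega_\pi(\{u\})=\prod_a p_a(h)>0$.

\begin{definition}
The \emph{ignorance} and the \emph{information} of agent~$a$ at $h=(\omega,u)$ are
\[
  w_a(h)=\QQ^\omega_\pi\big(G_a(h)\big)\in(0,1]
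  \qquad\text{and}\qquad
  \ell_a(h)=-\log w_a(h) .
\]
\end{definition}

In the \emph{uniform profile}, each $\pi_a$ is uniform. Then $p_a(h)=1/|\UU_a|$
and $w_a(h)=|G_a(h)|/|\UU|$.

We shall make repeated use of the sets
\[
  F_a(h)=\{v\in G_a(h) \,;\, v_a\neq u_a\} .
\]
By Proposition~\ref{pr:pair}, their union over $a\in\A$ is $\UU\setminus\{u\}$.

\begin{lemma}
\label{le:F}
In a solvable finite W-model with a completely mixed profile~$\pi$, we have
\[
  \QQ^\omega_\pi\big(F_a(h)\big)=\big(1-p_a(h)\big)\,w_a(h),
  \qquad \forall a\in\A,\quad \forall h=(\omega,u)\in\HH .
\]
\end{lemma}

\begin{proof}
Let $\lambda,\lambda'$ be two pure profiles that differ only for agent~$a$, and
let $v,v'$ be their outcomes at~$\omega$. If $v\neq v'$,
Proposition~\ref{pr:pair} provides an agent~$b$ with $v_b\neq v'_b$ and
$(\omega,v)\sim_b(\omega,v')$. This forces $\lambda_b\neq\lambda'_b$, hence
$b=a$. So $(\omega,v)\sim_a(\omega,v')$ in all cases.

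Therefore the event $\{M_\lambda(\omega)\in G_a(h)\}$, whose probability is
$w_a(h)$, is determined by $(\lambda_b)_{b\neq a}$. On this event, the decision
of agent~$a$ is $\lambda_a(h)$. The result follows by independence.
\end{proof}

\subsection{Examples}
\label{sub:examples}

\paragraph{Observation of predecessors.}
Fix $h=(\omega,u)$ and $\rho\in\Sigma$. If $G_{\rho(j)}(h)=C_j^\rho(u)$, then
$C_{j+1}^\rho(u)=G_{\rho(j)}(h)\setminus F_{\rho(j)}(h)$.
By Lemma~\ref{le:F} and induction, we get
\begin{equation}
  \Big( G_{\rho(j)}(h)=C_j^\rho(u),\ \forall j<k \Big)
  \implies
  \QQ^\omega_\pi\big(C_k^\rho(u)\big)=\prod_{j<k}p_{\rho(j)}(h) .
  \label{eq:chain}
\end{equation}
Hence, under perfect observation with $\varphi(h)=\rho$, the ignorance of
agent~$a$ is
\begin{equation}
  w_a^\rho(h)=\prod_{b\prec_\rho a}p_b(h) .
  \label{eq:benchmark}
\end{equation}
The right-hand side makes sense in every solvable model, and it will be our
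benchmark.

\paragraph{Witsenhausen's example.}
Three agents have decisions in $\{0,1\}$, and they observe $u_2(1-u_3)$,
$u_3(1-u_1)$ and $u_1(1-u_2)$ respectively~\cite{Witsenhausen,HDC22}.
Under the uniform profile, the vector of ignorances is
$(\frac34,\frac34,\frac34)$ at the two constant profiles, and a permutation of
$(\frac34,\frac34,\frac14)$ at the six others. Everybody always knows something,
so the model is not causal. Yet $(\frac34,\frac34,\frac14)$ is the average of the
two benchmarks $(1,\frac12,\frac14)$ and $(\frac12,1,\frac14)$.
The next section explains this.

\section{What solvability forbids}
\label{sec:upper}

In this section, we consider a solvable finite W-model and a completely mixed
profile~$\pi$. In~\S\ref{sub:sets}, we prove one inequality for each set of
agents. In~\S\ref{sub:lottery}, we turn these inequalities into a lottery over
orderings. In~\S\ref{sub:total}, we bound the total information and settle the
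case of equality.

\subsection{One inequality for each set of agents}
\label{sub:sets}

\begin{proposition}
\label{pr:sets}
For every $h\in\HH$ and every $B\subset\A$, we have
\begin{equation}
  \sum_{a\in B}\big(1-p_a(h)\big)\,w_a(h)
  \;\ge\; \prod_{b\notin B}p_b(h)-\prod_{b\in\A}p_b(h) .
  \label{eq:sets}
\end{equation}
\end{proposition}

\begin{proof}
Write $h=(\omega,u)$ and draw $\lambda$ according to~$\pi$.
The right-hand side of~\eqref{eq:sets} is the probability that
$\lambda_b(h)=u_b$ holds for all $b\notin B$, but not for all $b\in\A$.
On this event, the outcome $v=M_\lambda(\omega)$ differs from~$u$, so that
$v\in F_a(h)$ for some agent~$a$. For this agent,
$\lambda_a(h)=\lambda_a(\omega,v)=v_a\neq u_a$, and therefore $a\in B$.
The event is thus contained in $\bigcup_{a\in B}\{M_\lambda(\omega)\in F_a(h)\}$,
and we conclude by Lemma~\ref{le:F}.
\end{proof}

\subsection{Domination by a lottery over orderings}
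\label{sub:lottery}

The passage from sets to orderings is the greedy argument of
Edmonds~\cite{Edmonds} and Shapley~\cite{Shapley}.

\begin{theorem}
\label{th:lottery}
Consider a solvable finite W-model and a completely mixed profile.
For every configuration $h\in\HH$, there is a probability~$\nu_h$ on~$\Sigma$
such that
\begin{equation}
  w_a(h)\;\ge\;\sum_{\rho\in\Sigma}\nu_h(\rho)\,w_a^\rho(h),
  \qquad \forall a\in\A,
  \label{eq:lottery}
\end{equation}
where $w_a^\rho(h)$ is given by~\eqref{eq:benchmark}.
\end{theorem}

\begin{proof}
We drop $h$ from the notation, and we define vectors of~$\RR^\A$ by
$x_a=(1-p_a)w_a$ and $x^\rho_a=(1-p_a)w^\rho_a$. As $p_a<1$, we have to show
that $x$ belongs to the closed convex set
$\operatorname{conv}\{x^\rho\,;\,\rho\in\Sigma\}+\RR_+^\A$.
If it does not, the separation theorem gives $c\in\RR_+^\A$ such that
$c\cdot x<c\cdot x^\rho$ for all~$\rho$.

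Choose $\rho$ with $c_{\rho(1)}\le\cdots\le c_{\rho(n)}$, and put
$B_k=\{\rho(k),\ldots,\rho(n)\}$. A telescoping sum and
Proposition~\ref{pr:sets} give
\[
  \sum_{a\in B_k}x^\rho_a=\prod_{j<k}p_{\rho(j)}-\prod_{j\le n}p_{\rho(j)}
  \;\le\;\sum_{a\in B_k}x_a, \qquad k=1,\ldots,n .
\]
The vector~$c$ is a nonnegative combination of the indicator vectors of
$B_1,\ldots,B_n$. Hence $c\cdot x^\rho\le c\cdot x$, a contradiction.
\end{proof}

\begin{corollary}
\label{co:convex}
Consider a solvable finite W-model in which every decision set has $q$ elements,
with the uniform profile. For every nonincreasing convex function
$V:(0,1]\to\RR$, we have
\[
  \sum_{a\in\A}V\big(w_a(h)\big)\;\le\;\sum_{k=0}^{n-1}V(q^{-k}),
  \qquad \forall h\in\HH,
\]
with equality under perfect observation.
\end{corollary}

\begin{proof}
Here $w_a^\rho(h)=q^{-r_a(\rho)}$. By~\eqref{eq:lottery} and Jensen's inequality,
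$V(w_a(h))\le\sum_\rho\nu_h(\rho)V(q^{-r_a(\rho)})$. It remains to sum over~$a$.
\end{proof}

When $\Omega$ is a singleton, the mean of $1/w_a$ over~$\UU$ is the number of
atoms of~$\Info_a$. The choice $V(w)=1/w$ thus bounds the total number of atoms
by $(q^n-1)/(q-1)$. For $q=2$, this is the bound of~\cite{LSW,Przeslawski}.

\subsection{Maximal total information forces causality}
\label{sub:total}

\begin{theorem}
\label{th:total}
Consider a solvable finite W-model and a completely mixed profile.
At every configuration $h\in\HH$, we have
\begin{equation}
  \sum_{a\in\A}s_a(h)\,\ell_a(h)\;\le\;\sum_{\{a,b\}}s_a(h)\,s_b(h),
  \label{eq:total}
\end{equation}
where the last sum is over the unordered pairs of distinct agents.
Equality holds at all configurations if and only if the model has perfect
observation; in that case, the model is causal.

When all decision sets have $q$ elements and the profile is uniform,
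\eqref{eq:total} reads $\sum_a\ell_a(h)\le\binom n2\log q$.
\end{theorem}

\begin{proof}
We prove the inequality, study equality at one configuration, and then assemble
the configurations.

\step
By Theorem~\ref{th:lottery} and the convexity of $-\log$, we have
\begin{equation}
  \ell_a(h)\;\le\;-\log\sum_\rho\nu_h(\rho)\,w_a^\rho(h)
  \;\le\;\sum_\rho\nu_h(\rho)\sum_{b\prec_\rho a}s_b(h) .
  \label{eq:jensen}
\end{equation}
For each ordering~$\rho$, the sum $\sum_a s_a(h)\sum_{b\prec_\rho a}s_b(h)$
counts every pair once. Multiplying~\eqref{eq:jensen} by $s_a(h)$ and summing
over~$a$ therefore gives~\eqref{eq:total}.
Under perfect observation, equality follows from~\eqref{eq:benchmark}.

\step
Suppose that equality holds at $h=(\omega,u)$, and pick $\rho$ with
$\nu_h(\rho)>0$. We show that
\begin{equation}
  G_{\rho(k)}(h)=C_k^\rho(u), \qquad k=1,\ldots,n .
  \label{eq:local}
\end{equation}
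Since $s_a(h)>0$, both inequalities in~\eqref{eq:jensen} are equalities for
every~$a$. By strict convexity, $w_a(h)=w_a^\rho(h)$ for every~$a$.
Lemma~\ref{le:F} and a telescoping sum then give
\[
  \sum_{a\in\A}\QQ^\omega_\pi\big(F_a(h)\big)=1-\prod_{a\in\A}p_a(h)
  =\QQ^\omega_\pi\big(\UU\setminus\{u\}\big) .
\]
The sets $F_a(h)$ have union $\UU\setminus\{u\}$, and every point has positive
probability. So these sets are pairwise disjoint.

Assume~\eqref{eq:local} for all indices $j<k$. The sets
$F_{\rho(j)}(h)=C_j^\rho(u)\setminus C_{j+1}^\rho(u)$, for $j<k$, cover the
complement of $C_k^\rho(u)$. Hence $F_{\rho(k)}(h)\subset C_k^\rho(u)$.
Any element of $G_{\rho(k)}(h)$ becomes an element of $F_{\rho(k)}(h)$ when its
coordinate~$\rho(k)$ is set to a value other than~$u_{\rho(k)}$, and this does
not affect membership in $C_k^\rho(u)$. Thus $G_{\rho(k)}(h)\subset C_k^\rho(u)$.
By~\eqref{eq:chain}, both sets have probability $w^\rho_{\rho(k)}(h)$, so they
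are equal. This proves~\eqref{eq:local} by induction.

\step
Suppose that equality holds everywhere, and let $\varphi(h)$ be an ordering that
satisfies~\eqref{eq:local} at~$h$. As each decision set has at least two
elements, $r_a(\varphi(h))$ is the number of coordinates that are constant
on~$G_a(h)$. So the position of~$a$ in $\varphi(h)$ is determined by the
set~$G_a(h)$.

Let $h=(\omega,u)$, $\rho=\varphi(h)$ and $v\in C_k^\rho(u)$.
For $j\le k$, we have $v\in C_j^\rho(u)=G_{\rho(j)}(h)$, whence
$G_{\rho(j)}(\omega,v)=G_{\rho(j)}(h)$. The agent~$\rho(j)$ therefore has
position~$j$ in $\varphi(\omega,v)$ too. Thus $\varphi$ satisfies
Definition~\ref{de:causal}, and~\eqref{eq:local} is perfect observation.
\end{proof}

\section{Solvable models in which every agent is informed}
\label{sec:constructions}

From now on, we work with \emph{binary models}: $\A=\{1,\ldots,n\}$, all decision
sets are $\{0,1\}$, the set~$\Omega$ is a singleton that we omit, and the profile
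is uniform. We write $\PP$ and $\EE$ for the uniform probability on
$\UU=\{0,1\}^n$ and its expectation. We specify $\Info_a$ by an observation,
whose level sets are the atoms.

In~\S\ref{sub:poll}, we present the poll model.
In~\S\ref{sub:committee}, we associate a solvable model with any partition
of~$\UU$ into subcubes. In~\S\ref{sub:rare}, we build the partition that we need.

\subsection{The poll model}
\label{sub:poll}

In the \emph{poll model}, agent~$a$ observes
\[
  y_a(u)=\Big\lfloor \frac12\Big(\sum_{b<a}u_b-\sum_{b>a}u_b\Big)\Big\rfloor .
\]
For $n=3$, replacing $u_2$ with $1-u_2$ gives Witsenhausen's example.
If only the parity of~$y_a$ is kept, one obtains the process function
of~\cite{BGR}, up to a relabeling of agents, decisions and observations.
The proof below uses a discrete intermediate value argument, of the kind found in
Knuth's balanced codes~\cite{Knuth}.

\begin{proposition}
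\label{pr:poll}
The poll model is solvable, and it satisfies $w_a(u)\le 2/\sqrt n$ for all
$a\in\A$ and $u\in\UU$.
\end{proposition}

\begin{proof}
Put $S(u)=\sum_b u_b$ and $z_j(u)=\sum_{b\le j}u_b-S(u)/2$ for $j=0,\ldots,n$.
Then $y_a(u)=\lfloor z_{a-1}(u)+u_a/2\rfloor$, that is,
\begin{equation}
  y_a(u)=
  \begin{cases}
    z_{a-1}(u) & \text{if $S(u)$ is even},\\
    z_a(u)-\frac12 & \text{if $S(u)$ is odd}.
  \end{cases}
  \label{eq:parity}
\end{equation}
Let $u\neq v$ and $d_j=z_j(v)-z_j(u)$. The sequence $(d_j)$ is not constant, its
steps $d_a-d_{a-1}=v_a-u_a$ lie in $\{-1,0,1\}$, and $d_n=-d_0$.
We look for an agent who satisfies~\eqref{eq:pair}.

\step
Suppose that $S(u)$ and $S(v)$ have the same parity.
The $d_j$ are then integers, and one of them is zero.
There is an agent~$a$ with $d_{a-1}=0\neq d_a$: take the index that follows the
last zero if $d_n\neq0$, and the index of the first nonzero term if $d_n=d_0=0$.
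Reading the sequence backwards, we also find $a'$ with $d_{a'-1}\neq0=d_{a'}$.
By~\eqref{eq:parity}, agent~$a$ satisfies~\eqref{eq:pair} if both sums are even,
and agent~$a'$ does if both are odd.

\step
Otherwise, we may assume that $S(u)$ is even and $S(v)$ is odd.
The $d_j$ lie in $\frac12+\ZZ$ and change sign, so there is an agent~$a$ with
$\{d_{a-1},d_a\}=\{-\frac12,\frac12\}$. For him, $u_a\neq v_a$ and
$d_{a-1}=\frac12-v_a$. By~\eqref{eq:parity},
\[
  y_a(v)-y_a(u)=z_a(v)-\tfrac12-z_{a-1}(u)=d_{a-1}+v_a-\tfrac12=0 .
\]
Solvability now follows from Proposition~\ref{pr:pair}.

\step
The variable $\sum_{b<a}u_b+\sum_{b>a}(1-u_b)$ is binomial with parameters $n-1$
and~$\frac12$, and each atom of~$\Info_a$ confines it to two consecutive integers
$j$ and $j+1$. The atom thus has probability
\[
  2^{1-n}\Big[\binom{n-1}{j}+\binom{n-1}{j+1}\Big]
  =2^{1-n}\binom{n}{j+1}\le\frac{2}{\sqrt n},
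\]
by the standard bound $\binom{n}{\lfloor n/2\rfloor}\le 2^n/\sqrt n$.
\end{proof}

\subsection{Committee models}
\label{sub:committee}

\begin{definition}
A \emph{committee rule} is a mapping $K:\UU\to2^\A$ such that, for every
$u\in\UU$, the mapping~$K$ is constant on the \emph{cell}
\[
  \Gamma(u)=\{v\in\UU \,;\, v_a=u_a \text{ for all } a\in K(u)\} .
\]
An \emph{agenda} is a mapping $\sigma:\UU\to\Sigma$ that is constant on each cell.
In the associated \emph{committee model}, the observations at~$u$ are as follows.
\begin{itemize}
\item An agent $a\in K(u)$ only learns that he belongs to the committee.
\item An agent $a\notin K(u)$ learns the cell $\Gamma(u)$, and the
  decisions~$u_b$ of the agents $b\notin K(u)$ such that $b\prec_{\sigma(u)}a$.
\end{itemize}
\end{definition}

If $v\in\Gamma(u)$, then $\Gamma(v)=\Gamma(u)$. So the cells form a partition
of~$\UU$, and committee rules are the subcube partitions of query
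complexity~\cite{KRS}. We put $\delta_a=\PP\{u\,;\,a\in K(u)\}$.

\begin{proposition}
\label{pr:committee}
Every committee model is solvable. If $a\in K(u)$, then $w_a(u)=\delta_a$.
The agents outside $K(u)$, listed in the order~$\sigma(u)$, have informations
$|K(u)|,|K(u)|+1,\ldots,n-1$. In particular,
\begin{equation}
  a\notin K(u)\implies \ell_a(u)\ge r_a\big(\sigma(u)\big) .
  \label{eq:rank}
\end{equation}
\end{proposition}

\begin{proof}
Let $u\neq v$. If $u_a\neq v_a$ for some $a\in K(u)\cap K(v)$, this agent
satisfies~\eqref{eq:pair}. If not, the cells $\Gamma(u)$ and $\Gamma(v)$ meet,
hence coincide. Then $u$ and $v$ have the same committee and the same agenda, and
they differ only outside the committee. The first agent of the agenda at whom
they differ satisfies~\eqref{eq:pair}. So the model is solvable.

The atom of a member~$a$ is $\{v\,;\,a\in K(v)\}$. The atom of a nonmember is the
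subcube obtained by fixing the decisions of the committee and those of his
predecessors. The remaining statements follow.
\end{proof}

\subsection{A committee on which nobody is likely to sit}
\label{sub:rare}

Benjamini, Schramm and Wilson~\cite[\S2.1--2.2]{BSW} let the input bits define
pointers between layers arranged in a circle. They find all the cycles by
following the pointers from a layer drawn at random, and they show that each bit
is unlikely to be read. A committee rule has no random draw at its disposal.
However, the cycles found do not depend on the starting layer, so we can let the
cycles choose that layer.

\begin{proposition}
\label{pr:rare}
Let $m\ge1$, $L=2^m$, $N=2mL^2$ and $n\ge N$. There are a committee rule~$K$ and
a mapping $\tau:\UU\to\ZZ/L\ZZ$ such that
\begin{enumerate}
\item $\tau$ is constant on each cell and uniformly distributed;
\item $|K(u)|\ge L$ for all $u\in\UU$;
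\item $\delta_a\le 4m/L$ for $a\le N$, and $\delta_a=0$ for $a>N$.
\end{enumerate}
\end{proposition}

\begin{proof}
We define $K$ and $\tau$, check that $K$ is a committee rule, and
estimate~$\delta_a$.

\step
A \emph{site} is a pair $(t,i)\in(\ZZ/L\ZZ)^2$, and the \emph{layer}~$Y_t$ is the
set of sites with first coordinate~$t$. We distribute the first $N$ agents over
the sites, $2m$ to each. The decisions of the agents of a site~$x$ encode two
elements of $\ZZ/L\ZZ$, a pointer~$f(x)$ and a tag~$g(x)$.
A profile~$u$ thus defines a mapping $T(t,i)=(t+1,f(t,i))$ of the set of sites
into itself. Let $Z$ be the set of periodic points of~$T$, which is not empty,
and put
\[
  \tau=\sum_{x\in Z}g(x),
  \qquad
  R_t=\bigcup_{j\ge0}T^j(Y_t)=\bigcup_{j=0}^{L-1}T^j(Y_t) .
\]
The last equality holds because $T^L(Y_t)\subset Y_t$.
We let $K(u)$ be the set of agents of the sites in~$R_\tau$.
Item~2 holds since $Y_\tau\subset R_\tau$.

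\step
Let $v$ agree with $u$ on $K(u)$, and let $T'$, $Z'$, $\tau'$, $R'_t$ be the
objects defined by~$v$. The set $R_\tau$ contains~$Y_\tau$ and is stable
under~$T$, and $T'=T$ on it. Hence $R'_\tau=R_\tau$.
Every periodic orbit of $T$ or of~$T'$ meets all the layers, so it lies
in~$R_\tau$. It follows that $Z'=Z$. The tags agree on~$Z$, so that $\tau'=\tau$
and $K(v)=K(u)$. Thus $K$ is a committee rule, and $\tau$ is constant on its cells.

\step
Given the pointers, $\tau$ is a nonempty sum of independent uniform tags.
So $\tau$ is uniform and independent of the pointers, which completes Item~1.

For $0\le j\le L-1$, the set $T^j(Y_{t-j})\subset Y_t$ is the image of a
composition of $j$ independent uniform mappings between sets of size~$L$.
Let $e_j$ be its mean size. By symmetry, it contains a given site of~$Y_t$ with
probability $e_j/L$. For an agent~$a$ of a site $x\in Y_t$,
Lemma~\ref{le:maps} in Appendix~\ref{app:maps} gives
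\[
  \delta_a=\frac1L\sum_{j=0}^{L-1}\PP\big\{x\in T^j(Y_{t-j})\big\}
  \le\frac1L\Big(1+3\sum_{j=0}^{L-1}\frac1{j+3}\Big)
  \le\frac1L\Big(1+3\ln\frac{L+2}{2}\Big) .
\]
As $(L+2)/2\le L$ and $1+3m\ln2\le4m$, Item~3 follows.
\end{proof}

For $n=N$, we have partitioned $\{0,1\}^n$ into subcubes so that each coordinate
is fixed with probability $O(n^{-1/2}\log^{3/2}n)$.
The exponent $\frac12$ cannot be improved, by the argument of~\cite[\S3]{BSW}.
Indeed, if there are at least two cells, two independent uniform points lie in
different cells with probability at least~$\frac12$. They then disagree on a
coordinate fixed by both cells, whence $\sum_a\delta_a^2/2\ge\frac12$.

\section{What is gained by giving up the time arrow}
\label{sec:gain}

We now compare causal and solvable binary models according to three criteria.
These are the information guaranteed to everybody at every configuration
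in~\S\ref{sub:least}, the mean information of each agent in~\S\ref{sub:mean}, and
sums of powers of the ignorances in~\S\ref{sub:threshold}.

For $n\ge8$, we let $m(n)$ be the largest integer~$m$ such that $2m4^m\le n$.
By maximality, $m=m(n)$ and $L=2^m$ satisfy
\begin{equation}
  m\le\log n \qquad\text{and}\qquad L^2>\frac{n}{8(m+1)} .
  \label{eq:size}
\end{equation}

\subsection{The least informed agent}
\label{sub:least}

Recall that, in a causal binary model, some agent has information~$0$ at all
configurations.

\begin{theorem}
\label{th:least}
In a solvable finite W-model with a completely mixed profile, every
configuration~$h$ has an agent with $\ell_a(h)\le\log n$, whatever the sizes of
the decision sets. Conversely, for every~$n$, there is a solvable binary model in
which $\ell_a(u)\ge\frac12\log n-1$ for all agents~$a$ and all $u\in\UU$.
\end{theorem}

\begin{proof}
Some agent~$a$ comes first with $\nu_h$-probability at least~$1/n$, and
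$w_a^\rho(h)=1$ when he does. Hence $w_a(h)\ge1/n$ by~\eqref{eq:lottery}.
The converse is Proposition~\ref{pr:poll}.
\end{proof}

\subsection{Mean information}
\label{sub:mean}

In a binary model, the mean information $\EE[\ell_a]$ is the Shannon entropy of
the observation of agent~$a$. Let $P_n\subset\RR^n$ be the permutohedron, that
is, the convex hull of the vectors $(r_a(\rho))_{a\in\A}$ for $\rho\in\Sigma$.

\begin{theorem}
\label{th:mean}
There is an absolute constant~$c$ such that the following statements hold for all
$n\ge2$.
\begin{enumerate}
\item For every solvable binary model, there is $\xi\in P_n$ with
  $\EE[\ell_a]\le\xi_a$ for all~$a$. In particular,
  $\min_a\EE[\ell_a]\le(n-1)/2$.
\item For every $\xi\in P_n$, there is a solvable binary model with
  $\EE[\ell_a]\ge\xi_a-c\,(n\log n)^{3/4}$ for all~$a$.
\item There is a solvable binary model with $\EE[\ell_a]\ge(n-1)/2-c$ for all~$a$.
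\end{enumerate}
\end{theorem}

\begin{proof}
Information is nonnegative, so Items~2 and~3 hold for bounded~$n$ once $c$ is
large enough.

\step
Here $s_b=1$, and~\eqref{eq:jensen} reads
$\ell_a(u)\le\sum_\rho\nu_u(\rho)r_a(\rho)$. Averaging over~$u$ gives Item~1, as
the coordinates of any point of~$P_n$ sum to~$\binom n2$.

\step
Let $n\ge8$, and apply Proposition~\ref{pr:rare} with $m=m(n)$.
Write $\xi_a=\sum_\rho\nu(\rho)r_a(\rho)$ for a probability~$\nu$, and draw
orderings $(\rho_t)_{t\in\ZZ/L\ZZ}$ independently with law~$\nu$.
By Hoeffding's inequality~\cite{Hoeffding}, the average of $L$ independent
variables with values in $[0,n]$ falls below its mean by more than~$\varepsilon$
with probability at most $\exp(-2L\varepsilon^2/n^2)$.
For $\varepsilon=n\sqrt{(\ln n)/L}$, this is~$n^{-2}$.
We can thus fix the orderings so that
$\frac1L\sum_t r_a(\rho_t)\ge\xi_a-\varepsilon$ for all~$a$.

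Take the agenda $\sigma(u)=\rho_{\tau(u)}$. Since $\tau$ is uniform,
\eqref{eq:rank} gives
\[
  \EE[\ell_a]\;\ge\;\frac1L\sum_t r_a(\rho_t)-n\delta_a
  \;\ge\;\xi_a-n\sqrt{\frac{\ln n}{L}}-\frac{4mn}{L} .
\]
Item~2 follows from~\eqref{eq:size}.

\step
Apply Proposition~\ref{pr:rare} with $m=6$, so that $N$ is a constant and
$\delta_a\le\frac38$, and let $n>N$. The agenda starts with the agents
$N+1,\ldots,n$, in increasing order if $\tau$ is even and in decreasing order if
$\tau$ is odd. It ends with the agents $1,\ldots,N$. By~\eqref{eq:rank}, we have
$\EE[\ell_a]\ge(n-N-1)/2$ for $a>N$, and $\EE[\ell_a]\ge\frac58(n-N)$ for
$a\le N$. Item~3 follows for any $c\ge N/2$.
\end{proof}

In the last model, the total information is at least $\binom n2-\binom N2$ at
every configuration, by Proposition~\ref{pr:committee}.
So the equality case of Theorem~\ref{th:total} is not stable.
At the maximum, some agent knows nothing; a bounded number of bits below it, all
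the agents can have mean information $n/2-O(1)$ or more.

\subsection{The exact threshold for the optimality of causal models}
\label{sub:threshold}

For $\theta>0$, we define the \emph{cost} of a solvable binary model by
\[
  J_\theta=\EE\Big[\sum_{a\in\A}w_a^{\,\theta}\Big]
  =\sum_{a\in\A}\ \sum_{G \text{ atom of } \Info_a}\PP(G)^{1+\theta} .
\]
The larger $\theta$ is, the more weight the cost puts on the most ignorant agents.

\begin{theorem}
\label{th:threshold}
Let $\theta>0$. Denote by $J^{\mathrm{c}}_\theta(n)$ and
$J^{\mathrm{s}}_\theta(n)$ the minimum of~$J_\theta$ over the causal and over the
solvable binary models with $n$ agents. Then
$J^{\mathrm{c}}_\theta(n)=\sum_{k=0}^{n-1}2^{-k\theta}\ge1$, and the following
statements hold.
\begin{enumerate}
\item If $\theta\le1$, then $J^{\mathrm{s}}_\theta(n)=J^{\mathrm{c}}_\theta(n)$
  for all~$n$.
\item If $\theta>1$, then $J^{\mathrm{s}}_\theta(n)\to0$ as $n\to\infty$.
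  More precisely,
  \[
    n^{-(\theta-1)}\;\le\;J^{\mathrm{s}}_\theta(n)\;\le\;n^{-(\theta-1)/2+o(1)} .
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
In a causal model, the agent in position $k+1$ has ignorance at least~$2^{-k}$
by~\eqref{eq:causal}, with equality under perfect observation.
This gives the value of $J^{\mathrm{c}}_\theta(n)$.

\step
For $\theta\le1$, the function $V(w)=-w^\theta$ is nonincreasing and convex.
Item~1 follows from Corollary~\ref{co:convex}.

\step
Let $\theta>1$. Corollary~\ref{co:convex} with $V(w)=-w$ gives
$\sum_a w_a(u)\ge1$. By convexity, $\sum_a w_a(u)^\theta\ge n^{1-\theta}$, which
is the lower bound.

For the upper bound, let $n\ge8$, and take the committee rule of
Proposition~\ref{pr:rare} with $m=m(n)$ and any agenda.
By Proposition~\ref{pr:committee}, the members of the committee contribute
$\sum_a\delta_a^{1+\theta}$ to the cost. At each~$u$, the other agents contribute
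at most $\sum_{k\ge|K(u)|}2^{-k\theta}\le2^{1-L}$. Therefore
\[
  J_\theta\;\le\;2mL^2\Big(\frac{4m}{L}\Big)^{1+\theta}+2^{1-L}
  =2m(4m)^{1+\theta}L^{1-\theta}+2^{1-L},
\]
and we conclude by~\eqref{eq:size}.
\end{proof}

\section{Discussion}

On a tree, the bounds on what agents know come from the order of play.
We have shown that, in finite W-models, a large class of these bounds already
follows from solvability. This class includes the bound on total information,
whose extremal models are all causal.
What does depend on causality is that somebody has to be first.
In binary models, solvability allows the agents to draw the order of play from
their own decisions. To first order in~$n$, it yields the same mean informations
as an external lottery over orderings, and no more.

The main question left open is the constant in Theorem~\ref{th:least}, which lies
between $\frac12$ and~$1$. The same factor of two separates the exponents in
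Item~2 of Theorem~\ref{th:threshold}.
Our two constructions are unrelated, yet both have a largest atom of probability
$n^{-1/2+o(1)}$. We do not know whether every solvable binary model has an atom
of probability at least a constant times~$n^{-1/2}$.
It would also be natural to ask how the bounds change when the agents are grouped
into a fixed number of players, each with perfect recall in the sense
of~\cite{HDC22}.

\appendix

\section{Background on compositions of random mappings}
\label{app:maps}

The following coalescence estimate is standard; compare \cite[Lemma~4]{BSW}.

\begin{lemma}
\label{le:maps}
Let $X_j$ be the size of the image of a composition of $j\ge0$ independent
uniform mappings between sets of size~$L$. Then $\EE[X_j]\le1+3L/(j+3)$.
\end{lemma}

\begin{proof}
For $1\le k\le L$, Bonferroni's inequality gives
\begin{align*}
  \EE[X_{j+1}\mid X_j=k]
  &=L\Big(1-\big(1-\tfrac1L\big)^k\Big)
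   \le k-\binom k2\frac1L+\binom k3\frac1{L^2}\\
  &\le k-\frac23\binom k2\frac1L
   \le k-\frac{(k-1)^2}{3L} .
\end{align*}
Put $x_j=\EE[X_j]-1$. By Jensen's inequality, $x_{j+1}\le x_j-x_j^2/(3L)$.
The function $x\mapsto x-x^2/(3L)$ is increasing on $[0,L]$, and $x_0=L-1\le L$.
If $x_j\le3L/(j+3)$, we thus get
\[
  x_{j+1}\le\frac{3L(j+2)}{(j+3)^2}\le\frac{3L}{j+4},
\]
and the lemma follows by induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGR}
\"A.~Baumeler, A.~S. Gilani, and J.~Rashid.
Unlimited non-causal correlations and their relation to non-locality.
\emph{Quantum}, 6:673, 2022. arXiv:2104.06234.

\bibitem{BT}
\"A.~Baumeler and E.~Tselentis.
Equivalence of grandfather and information antinomy under intervention.
\emph{Electronic Proceedings in Theoretical Computer Science}, 340:1--12, 2021.

\bibitem{BW}
\"A.~Baumeler and S.~Wolf.
The space of logically consistent classical processes without causal order.
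\emph{New Journal of Physics}, 18:013036, 2016. arXiv:1507.01714.

\bibitem{BSW}
I.~Benjamini, O.~Schramm, and D.~B. Wilson.
Balanced Boolean functions that can be evaluated so that every input bit is
unlikely to be read.
In \emph{Proceedings of the 37th ACM Symposium on Theory of Computing}, 2005.
arXiv:math/0410282.

\bibitem{Dourdent}
H.~Dourdent, K.~Simonov, A.~Leitherer, E.-C. Boghiu, R.~Kunjwal, S.~Halder,
R.~Augusiak, and A.~Ac\'in.
Paradox-free classical non-causality and unambiguous non-locality without
entanglement are equivalent. arXiv:2512.23599, 2025.

\bibitem{DutourItoh}
M.~Dutour Sikiri\'c and Y.~Itoh.
Combinatorial cube packings in the cube and the torus.
\emph{European Journal of Combinatorics}, 31:517--534, 2010. arXiv:0805.2493.

\bibitem{Edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87.
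Gordon and Breach, 1970.

\bibitem{HDC20}
B.~Heymann, M.~De~Lara, and J.-P. Chancelier.
Kuhn's equivalence theorem for games in intrinsic form. arXiv:2006.14838, 2020.

\bibitem{HDC22}
B.~Heymann, M.~De~Lara, and J.-P. Chancelier.
Kuhn's equivalence theorem for games in product form.
\emph{Games and Economic Behavior}, 135:220--240, 2022.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Knuth}
D.~E. Knuth.
Efficient balanced codes.
\emph{IEEE Transactions on Information Theory}, 32:51--53, 1986.

\bibitem{KRS}
R.~Kothari, D.~Racicot-Desloges, and M.~Santha.
Separating decision tree complexity from subcube partition complexity.
arXiv:1504.01339, 2015.

\bibitem{Kuhn}
H.~W. Kuhn.
Extensive games and the problem of information.
In \emph{Contributions to the Theory of Games}, volume~2, pages 193--216.
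Princeton University Press, 1953.

\bibitem{LSW}
J.~Lebl, A.~Shakeel, and N.~Wallach.
Local distinguishability of generic unentangled orthonormal bases.
\emph{Physical Review A}, 93:012330, 2016. arXiv:1502.06639.

\bibitem{Miklin}
N.~Miklin, A.~A. Abbott, C.~Branciard, R.~Chaves, and C.~Budroni.
The entropic approach to causal correlations.
\emph{New Journal of Physics}, 19:113041, 2017. arXiv:1706.10270.

\bibitem{Przeslawski}
K.~Przes{\l}awski.
A general inequality for packings of boxes. arXiv:1804.07499, 2018.

\bibitem{Shapley}
L.~S. Shapley.
Cores of convex games.
\emph{International Journal of Game Theory}, 1:11--26, 1971.

\bibitem{Witsenhausen}
H.~S. Witsenhausen.
On information structures, feedback and causality.
\emph{SIAM Journal on Control}, 9:149--160, 1971.

\end{thebibliography}

\end{document}
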